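# Private Messages Make Robust Play Against Multiple Learners Tractable in Games of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal repeatedly plays a general-sum game with several interacting, boundedly rational agents. Zhao, Trott, Xiong and Zheng proposed that she maximize her payoff in the agents' worst $\varepsilon$-coarse correlated equilibrium ($\varepsilon$-CCE). This robust value is NP-hard to compute, even with two agents. We show that she can nevertheless *earn* it in expectation, up to $\delta$, in time polynomial in the size of the game, $1/\varepsilon$ and $1/\delta$. This holds for any fixed number of agents, and for any number of agents whose interaction graph has bounded treewidth. We assume that she knows the utilities and can send private non-binding messages, and that each agent's average regret on each message is at most $\varepsilon$ plus a learning error. She makes no payments.

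When $\varepsilon$ and the degree of the graph are also fixed, the same algorithm earns in polynomial time, up to $\delta$, the best long-run payoff that any principal can guarantee against such agents. That payoff is NP-hard even to approximate. The main tool is a revelation principle for worst-case $\varepsilon$-CCE: a message need only contain an action and a numerical weight. Unless NP ⊆ BPP, the first guarantee fails with public messages, with unbounded treewidth, and with correlated equilibria and swap regret in place of CCE and external regret.

## 1 Introduction

A principal's policy induces a game among the agents she faces. That game may have many equilibria, and boundedly rational agents may settle in any approximate one. Zhao et al. (2023) therefore ask for the policy whose worst $\varepsilon$-CCE is best. Their method has two nested loops. The inner loop searches for a bad equilibrium, and the outer loop improves the policy against it.

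Both loops meet computational obstacles. The inner problem is NP-hard in succinct games, which leads Zhao et al. to assume smoothness. The outer problem is non-concave, and they give no guarantee for it. It is NP-hard even when the inner problem is a small linear program.

We show that a principal who interacts with the agents need not solve either problem. She sends each agent a private suggestion together with a weight. She scores each round by her own payoff plus the weighted gains that the agents missed by ignoring their suggestions. Then she runs a bandit algorithm on this score. A robust policy, together with the dual certificate of its robustness, can be encoded as a *distribution over the arms of this bandit*. The bandit competes with every such distribution without identifying a good one.

**Summary of results.** Throughout, the principal knows the utilities, and the agents are approximately no-regret on each message. The *width* of a game is one more than the treewidth of its interaction graph. It is at most the number of agents.

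1. *The robust value can be earned in polynomial time.* With private messages and bounded width, the principal earns the value of Zhao et al. at a fully polynomial cost. With $\varepsilon$ and the degree also fixed, she earns in polynomial time the possibly larger value $V^*$ of the best policy with arbitrary finite message sets (Theorem 1).
2. *Worst-case $\varepsilon$-CCE admit a revelation principle.* In every finite game and for every $\varepsilon>0$, polynomially many action–weight messages approximately attain $V^*$ (Theorem 2).
3. *The payoff is optimal.* Agents with shared randomness can hold any principal to $V^*+o(1)$. Reaching $V^*-\delta$ can require $(1/\delta)^{\Omega(1/\varepsilon)}$ rounds, which matches the order of our exponent for two agents (Theorem 3).
4. *Nearby problems are hard.* Both values are NP-hard to compute (Theorem 4). Unless NP ⊆ BPP, the polynomial-time guarantee fails with public messages, for the correlated-equilibrium benchmark, and with unbounded width (Theorem 5).

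## 2 Related Work

**Finding Equilibria.** Optimizing over CCE is hard in many succinct games, while bounded treewidth is a known source of tractability (Papadimitriou and Roughgarden 2008; Barman and Ligett 2015). Our score is the Lagrangian of this linear program. It underlies the deviation-adjusted welfare of Jiang and Leyton-Brown (2011), the dual view of smoothness of Nadav and Roughgarden (2010), and the sampler of Zhao et al. (2023). We do not use smoothness.

**Stackelberg Games.** Pessimistic commitment is NP-hard against two followers who play pure equilibria (Coniglio, Gatti and Marchesi 2018). It is also NP-hard against one follower who plays a pure approximate best response (Gan et al. 2023). The closest earlier idea is due to Conitzer and Korzhyk (2011): correlated recommendations turn *optimistic* commitment into a small linear program. Under pessimistic selection the value remains hard with recommendations, and our algorithm relies on interaction.

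**Playing Against Learners.** Deng, Schneider and Sivan (2019) and Lin and Chen (2024) determine what a principal can guarantee against one learner. For several learners, Zhang et al. (2023), Zhang et al. (2025) and Yorulmaz and Başar (2026) steer play to good equilibria. They use payments to remove the unwanted equilibria. Online Lagrangian methods appear in that line of work, and we adopt the per-message regret assumption of the last two papers. Collina et al. (2026) study how several learners can resist manipulation.

**Adversarial Information Design.** Action recommendations do not suffice when the worst equilibrium is played (Mathevet, Perego and Taneva 2020; Whitmeyer 2026). Morris, Oyama and Takahashi (2024) solve the problem for binary-action supermodular games. Theorem 2 covers all finite games, with $\varepsilon$-CCE in place of Nash equilibrium. Rebuilding a game from dual multipliers is related in spirit to Myerson (1997) and Brooks and Du (2024).

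## 3 Problem Formulation

**Setup.** The principal has index $0$ and the agents have indices $1,\dots,n$. Bold symbols are profiles over the agents. A game $G$ has finite action sets $A_i$, with $m_i=|A_i|$ and $m=m_1+\dots+m_n$. It also has a finite state set $\Omega$ with a prior, and utilities $u_i(\omega,a_0,\mathbf a)\in[0,1]$. Only the principal sees the state before acting. The model of Zhao et al. has one state, and allowing several covers information design.

Fix $\varepsilon\in(0,1]$. At an outcome $(\omega,a_0,\mathbf a)$, agent $i$'s *excess gain* from switching to $d\in A_i$ is
$$g_i(d)=u_i(\omega,a_0,d,\mathbf a_{-i})-u_i(\omega,a_0,\mathbf a)-\varepsilon\in[-2,1].$$

**Succinct Games.** Each utility is given as a sum of tables,
$$u_i=\sum_{e\in E}u_{i,e}(\omega,a_0,\mathbf a_e),\qquad u_{i,e}\in[0,1],$$
where $E$ is a family of sets of agents that includes all singletons. We write $|G|$ for the size of this description.

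Two agents are *neighbors* if some $e$ contains both. The *degree* $\Delta$ is the maximum degree of this graph. The *width* $k$ is its treewidth plus one, so $|e|\le k$ for all $e$. We assume a tree decomposition is given. Every normal-form game has such a description with $k\le n$ and $\Delta\le n-1$.

**Objective.** A *policy* $\pi$ consists of finite message sets $S_i$ and, for each state, a distribution over *moves* $z=(a_0,\mathbf s)$. Agent $i$ sees only $s_i$. A *plan* $\varphi$ is a profile of maps $\varphi_i:S_i\to A_i$, and it produces the actions $a_i=\varphi_i(s_i)$.

A distribution over plans, drawn independently of $(\omega,z)$, is an *$\varepsilon$-CCE* of $\pi$ if
$$\mathbb E\big[\mathbf 1\{s_i=s\}\,g_i(d)\big]\le0\qquad\text{for all } i,\ s\in S_i,\ d\in A_i. \tag{1}$$
These distributions form a polytope that contains every Bayes–Nash equilibrium. Let $V(\pi)$ be the minimum of $\mathbb E\,u_0$ over this polytope. Call $\pi$ *silent* if every $S_i$ is a singleton, and define
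$$V^{\rm sil}=\sup_{\pi\text{ silent}}V(\pi),\qquad V^*=\sup_\pi V(\pi).$$
With one state, $V^{\rm sil}$ is the robust objective of Zhao et al. Clearly $V^*\ge V^{\rm sil}$.

**Problem.** The principal fixes finite message sets and plays $T$ rounds. In round $t$:

1. The agents choose a plan $\varphi^t$, using the entire past and, if they wish, shared randomness.
2. A fresh independent state $\omega^t$ is drawn. The principal sees it and chooses $z^t$ without seeing $\varphi^t$.
3. The agents play $\mathbf a^t=\varphi^t(\mathbf s^t)$, and $(\omega^t,z^t,\mathbf a^t)$ is revealed.

For $R\ge0$, the agents are *$(\varepsilon,R)$-rational* in this interaction if
$$\mathbb E\sum_{t=1}^T\mathbf 1\{s_i^t=s\}\,g_i^t(d)\le R\qquad\text{for all } i,s,d. \tag{2}$$
An agent that runs one copy of Exp3 (Auer et al. 2002) per message satisfies (2) with $R=O(\sqrt{mT\log m})$. This remains true if it learns from utilities that differ from $u_i$ by up to $\varepsilon/2$. Subject to (2), the agents may coordinate to harm the principal.

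## 4 Earning the Robust Value in Polynomial Time

Fix $\delta\in(0,1]$. We treat both benchmarks together, pairing each with a cap $\Lambda$ on the weights:
$$(V,\Lambda)=\big(V^{\rm sil},\,1/\varepsilon\big)\qquad\text{or}\qquad (V,\Lambda)=\big(V^*,\,(2/\delta)^{(2\Delta+1)/\varepsilon}\big). \tag{3}$$
Define the grid
$$W=\{0\}\cup\Big(\Big\{\tfrac{\delta}{2n}\big(1+\tfrac{\varepsilon\delta}{2}\big)^j: j=0,1,\dots\Big\}\cap[0,\Lambda]\Big).$$
Agent $i$'s message set will be $A_i\times W$. Its size is at most
$$M=|W|\max_{i\ge1}m_i=O\Big(\frac{m\log(2n\Lambda/\delta)}{\varepsilon\delta}\Big).$$

**Theorem 1.** *Let $G$ have width $k$ and degree $\Delta$, and let $(V,\Lambda)$ be either pair in (3). Algorithm 1 runs in time polynomial in $|G|$, $M^k$ and $T$. Against any $(\varepsilon,R)$-rational agents,*
$$\mathbb E\,\frac1T\sum_{t=1}^Tu_0^t\ \ge\ V-2\delta-15k\Lambda|E|\sqrt{\frac{|\Omega|\,m_0M^k\ln(m_0M^n)}{T}}-\frac{nM\Lambda R}{T}.$$

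**Corollary 1.** *Suppose the agents are $(\varepsilon,\rho\sqrt T)$-rational.*

- *For fixed $k$, the expected average payoff is at least $V^{\rm sil}-3\delta$ once $T\ge\mathrm{poly}(|G|,1/\varepsilon,1/\delta,\rho)$.*
- *For fixed $k$, $\Delta$ and $\varepsilon$, it is at least $V^*-3\delta$ once $T\ge\mathrm{poly}(|G|,1/\delta,\rho)$.*

We describe the two parts of the argument here. All proofs are given in full in the appendix.

### 4.1 A Revelation Principle for Worst-Case Play

A policy is *weighted* if each message is a pair $s_i=(d_i,w_i)$ with $d_i\in A_i$ and $w_i\ge0$. Define the *score* of an outcome and the *certified value* of a weighted policy by
$$L=u_0+\sum_{i=1}^n w_i\,g_i(d_i),\qquad \operatorname{Cert}(\pi)=\min_\varphi\mathbb E_{\pi,\varphi}L .$$
The minimum ranges over all plans, rational or not. Thus $\operatorname{Cert}$ is concave in $\pi$.

**Theorem 2.** *In every finite game, for either pair in (3), some weighted policy with message sets $A_i\times W$ satisfies*
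$$V(\pi)\ge\operatorname{Cert}(\pi)\ge V-2\delta .$$
*In particular, $O(mn\log(2/\delta)/(\varepsilon^2\delta))$ messages per agent suffice to attain $V^*-2\delta$.*

The first step moves the dual multipliers into the messages.

**Lemma 1.** *Every weighted policy satisfies $\operatorname{Cert}(\pi)\le V(\pi)$. Conversely, for every policy $\pi$ there is a weighted policy $\pi'$ with $\operatorname{Cert}(\pi')\ge V(\pi)$. If $\pi$ is silent, each agent's weight in $\pi'$ is constant.*

The multipliers at a message describe a distribution over deviations, and we send one sample from it. The recipient may react to the sample. This does no harm, because the payoff of a coarse deviation does not depend on the action it replaces. The other agents cannot react, because the sample is private.

The resulting weights may be arbitrarily large. Bounded rationality lets us control them.

**Lemma 2.** *If a weighted policy has $\operatorname{Cert}(\pi)\ge0$, then $\sum_i\mathbb E\,w_i\le1/\varepsilon$.*

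**Lemma 3.** *If a weighted policy has $\operatorname{Cert}(\pi)\ge0$, there is a threshold $\tau\le(2/\delta)^{(2\Delta+1)/\varepsilon}$ such that replacing all weights above $\tau$ by zero lowers the certified value by at most $\delta$.*

Rare messages cannot simply be discarded, since they may start a chain of best responses that determines play on all other messages. Lemma 3 finds a scale at which the slack $\varepsilon$ on the heavy messages pays for their influence on the light ones. Rounding the remaining weights to $W$ gives Theorem 2.

### 4.2 The Principal's Algorithm

Let $Z=A_0\times\prod_i(A_i\times W)$. For $e\in E$, the restriction $z_e=(a_0,(s_i)_{i\in e})$ takes at most $Q=m_0M^k$ values.

Tables $u_{i,e}$ with $i\notin e$ cancel in $g_i$. Hence $L=\sum_eL_e$, where, suppressing $\omega$ and $a_0$,
$$L_e=u_{0,e}(\mathbf a_e)+\sum_{i\in e}w_i\big(u_{i,e}(d_i,\mathbf a_{e\setminus i})-u_{i,e}(\mathbf a_e)-\varepsilon\mathbf 1\{e=\{i\}\}\big).$$
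Since $|L_e|\le3k\Lambda$, the loss $\ell_e=\frac12-L_e/(6k\Lambda)$ lies in $[0,1]$. We apply exponential weights with semi-bandit feedback (Audibert, Bubeck and Lugosi 2014) and implicit exploration (Kocák et al. 2014).

> **Algorithm 1: Weighted private suggestions.**
> Set $\eta=|E|^{-1}\sqrt{|\Omega|\ln|Z|/(QT)}$. For $t=1,\dots,T$:
>
> 1. Observe $\omega^t$ and draw $z^t$ from
> $$p^t(z)\propto\exp\Big(-\eta\sum_{t'<t:\ \omega^{t'}=\omega^t}\ \sum_{e}\hat\ell_e^{\,t'}(z_e)\Big).$$
> 2. Play $a_0^t$, send $(d_i^t,w_i^t)$ privately to each agent $i$, and observe $\mathbf a^t$.
> 3. For each $e$, compute the realized loss $\ell_e$ and the marginal $p_e^t$ of $z_e$. Set $\hat\ell_e^{\,t}(z_e^t)=\ell_e/(p_e^t(z_e^t)+\eta)$, and set $\hat\ell_e^{\,t}=0$ elsewhere.

The bandit guarantee makes the average score nearly as large as the best certified value. Condition (2) makes the principal's average payoff nearly as large as the average score.

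**Remarks.** The agents need not obey the suggestions or understand the weights. The principal need not know the prior or the agents' algorithms. The guarantee concerns the payoff she earns during play: the algorithm does not compute $V$ or output a fixed robust policy.

## 5 Limits on the Principal

**Optimal Payoff.** Together with Theorem 1, the next result shows that $V^*$ is exactly the long-run payoff a principal can guarantee. It also shows why $\varepsilon$ must be fixed in the second part of Corollary 1.

**Theorem 3.** *The following hold even for computationally unbounded principals.*

*(a) For every game, all finite message sets and every $T$, agents with shared randomness have a strategy that, against every principal, is $(\varepsilon,5\sqrt{mT})$-rational and holds her expected average payoff to at most $V^*+5\sqrt{m/T}$.*

*(b) Let $\varepsilon\le1/8$ and $\delta\le1/24$. There is a game with two states and two binary-action agents in which, for every $T\le\frac14(3\delta)^{-1/(12\varepsilon)}$, some $(\varepsilon,1)$-rational agents hold every principal's expected average payoff below $V^*-\delta$.*

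**Computational Hardness.**

**Theorem 4.** *Consider games with two agents and one state.*

*(a) It is NP-hard to approximate $V^{\rm sil}$ when $\varepsilon$ and the additive error are inverse polynomials in $|G|$.*

*(b) For all constants $\varepsilon,\gamma>0$ with $2\varepsilon+\gamma<1$, it is NP-hard to distinguish $V^*=0$ from $V^*\ge1-2\varepsilon-\gamma$.*

This is consistent with Theorem 1 because the principal may earn more than the value. To hold her down to $V^*$, the *agents* may have to solve a hard problem.

**Weakening the Assumptions.** Say that a principal *efficiently attains* a benchmark if, given $G,\varepsilon,\delta,\rho$ and any $T\ge\mathrm{poly}(|G|,1/\varepsilon,1/\delta,\rho)$, she meets two conditions. First, her running time and message sets are polynomial in these quantities and $T$. Second, her expected average payoff is at least the benchmark minus $\delta$ against all $(\varepsilon,\rho\sqrt T)$-rational agents.

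The *swap versions* of (1) and (2) replace $d$ by $f(a_i)$, for every map $f:A_i\to A_i$. They describe correlated equilibria and swap regret.

**Theorem 5.** *Unless NP ⊆ BPP, no principal efficiently attains $V^{\rm sil}$ in any of the following settings, even with one state:*

*(a) two agents, with public messages;*

*(b) two agents, with private messages, when both $V^{\rm sil}$ and rationality are defined by the swap versions;*

*(c) private messages and unbounded width, with $|e|\le3$ for all $e$.*

## 6 Future Work

Our principal computes scores from known utilities and observed states. It remains open whether a similar guarantee holds when agents have hidden types, or when actions affect later states, as in the economic simulations of Zhao et al. We also do not know whether (2) can be weakened to a single regret bound summed over all messages.

## Appendix: Proofs

### A.1 Proof of Lemma 1

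In an $\varepsilon$-CCE of a weighted policy, (1) gives
$$\mathbb E[w_ig_i(d_i)]=\sum_{(d,w)}w\,\mathbb E\big[\mathbf 1\{s_i=(d,w)\}g_i(d)\big]\le0 .$$
So $\mathbb E\,u_0\ge\mathbb E\,L\ge\operatorname{Cert}(\pi)$, which proves the first claim.

Now let $\pi$ be any policy. The linear program defining $V(\pi)$ is feasible and bounded. By duality there are multipliers $\lambda_i(s,d)\ge0$ such that every plan $\varphi$ satisfies
$$\mathbb E_{\pi,\varphi}\Big[u_0+\sum_i\sum_d\lambda_i(s_i,d)\,g_i(d)\Big]\ge V(\pi). \tag{4}$$

Put $w_i(s)=\sum_d\lambda_i(s,d)$. Independently for each $i$ and $s\in S_i$, draw $D_i(s)\in A_i$ with probabilities $\lambda_i(s,d)/w_i(s)$. If $w_i(s)=0$, choose any fixed action. The policy $\pi'$ draws $(a_0,\mathbf s)$ from $\pi$, independently of these draws, and sends $(D_i(s_i),w_i(s_i))$ to agent $i$. If $\pi$ is silent, the weights are constant.

Fix a plan $\psi$ for $\pi'$. Then $\varphi_i(s)=\psi_i(D_i(s),w_i(s))$ defines a random plan for $\pi$. It is independent of $(\omega,a_0,\mathbf s)$ and produces the same actions as $\psi$. Inequality (4) therefore holds for it on average.

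Given $(\omega,a_0,\mathbf s)$, the draw $D_i(s_i)$ is independent of $\mathbf a_{-i}$. Hence
$$\mathbb E\big[w_i(s_i)\,u_i(\omega,a_0,D_i(s_i),\mathbf a_{-i})\big]=\mathbb E\sum_d\lambda_i(s_i,d)\,u_i(\omega,a_0,d,\mathbf a_{-i}).$$
The rest of $g_i(d)$ does not depend on $d$. So $\mathbb E_{\pi',\psi}L$ equals the averaged left side of (4), and is at least $V(\pi)$. ∎

### A.2 Proof of Lemma 2

Let the agents play a Bayes–Nash equilibrium of $\pi$. Conditional on any message of positive probability, every $g_i(d)$ then has mean at most $-\varepsilon$. Thus
$$0\le\operatorname{Cert}(\pi)\le\mathbb E\,L\le1-\varepsilon\sum_i\mathbb E\,w_i. \qquad ∎$$

### A.3 Proof of Lemma 3

For $\tau\ge1$, call a message *heavy* if its weight exceeds $\tau$, and *light* otherwise. Let $\pi^\tau$ be $\pi$ with heavy weights replaced by zero. Put $c=2\Delta+1$ and
$$F(\tau)=\sum_i\Pr[w_i>\tau],\qquad H(\tau)=\sum_i\mathbb E\,(w_i-\tau)^+ .$$
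We first show that
$$\operatorname{Cert}(\pi)-\operatorname{Cert}(\pi^\tau)\le c\tau F(\tau)-\varepsilon H(\tau). \tag{5}$$

Take a plan attaining $\operatorname{Cert}(\pi^\tau)$. Composing it with the truncation map gives a plan $\varphi$ for $\pi$.

Consider the finite game whose players are the pairs $(i,s)$ with $s$ heavy. Player $(i,s)$ chooses agent $i$'s action on message $s$ and receives $\mathbb E[\mathbf 1\{s_i=s\}u_i]$. Play on light messages is fixed by $\varphi$. A mixed Nash equilibrium of this game defines a random plan $\varphi'$ for $\pi$.

Compare the score of $(\pi,\varphi')$ with that of $(\pi^\tau,\varphi)$, term by term.

- The heavy terms vanish under $\pi^\tau$. Under $(\pi,\varphi')$, the equilibrium condition bounds their total expectation by $-\varepsilon\sum_i\mathbb E[w_i\mathbf 1\{w_i>\tau\}]\le-\varepsilon H(\tau)$.
- The term $u_0$ changes only if some message is heavy, and then by at most $1$.
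- The term $w_jg_j(d_j)$ of an agent with a light message changes only if a neighbor's message is heavy, and then by at most $2\tau$.

Each agent has at most $\Delta$ neighbors. The last two changes therefore total at most $(1+2\Delta\tau)F(\tau)\le c\tau F(\tau)$ in expectation. Since $\operatorname{Cert}(\pi)\le\mathbb E_{\pi,\varphi'}L$, this proves (5).

Let $\Lambda=(2/\delta)^{c/\varepsilon}$, and suppose that the right side of (5) exceeds $\delta$ for all $\tau\in[1,\Lambda]$. The function $f=\varepsilon H+\delta$ is continuous and piecewise linear. Apart from finitely many points,
$$f'(\tau)=-\varepsilon F(\tau)<-\frac{\varepsilon}{c\tau}f(\tau).$$
Lemma 2 gives $f(1)\le1+\delta\le2$. Integrating $(\ln f)'$ yields $f(\Lambda)<2\Lambda^{-\varepsilon/c}=\delta$. This contradicts $f\ge\delta$. ∎

### A.4 Proof of Theorem 2

Take any policy $\pi$, silent if $V=V^{\rm sil}$. Lemma 1 gives a weighted policy with certified value at least $V(\pi)\ge0$.

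In the silent case its weights are constants, so by Lemma 2 they are at most $1/\varepsilon$. In the other case, apply Lemma 3. Either way we obtain a policy with weights in $[0,\Lambda]$, with $\sum_i\mathbb E\,w_i\le1/\varepsilon$, and with certified value at least $V(\pi)-\delta$.

Round each weight $w$ down to the nearest $w'\in W$. Then
$$0\le w-w'\le\frac{\varepsilon\delta}{2}\,w+\frac{\delta}{2n}.$$
Each plan for the rounded policy induces a plan for the unrounded policy with the same actions. Since $g_i\le1$, rounding lowers the certified value by at most $\sum_i\mathbb E(w_i-w_i')\le\delta$.

The policies with message sets $A_i\times W$ form a compact set on which $\operatorname{Cert}$ is continuous. Its maximum is at least $V(\pi)-2\delta$ for every $\pi$ considered, and hence at least $V-2\delta$. Lemma 1 bounds the value of the maximizer below by its certified value. The message count follows from $\Delta<n$. ∎

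### A.5 Proof of Theorem 1

Let $\pi$ be the policy of Theorem 2, and let $\pi_\omega$ be its distribution over $Z$ in state $\omega$.

Each $\varphi_i^t$ reads only agent $i$'s message. So $\omega^t$ and $\varphi^t$ determine a loss $\ell_e^t(y)\in[0,1]$ for every possible value $y$ of $z_e$. The algorithm observes $\ell_e^t(z_e^t)$. Write $\ell^t(z)=\sum_e\ell_e^t(z_e)$ and $\hat\ell^t(z)=\sum_e\hat\ell_e^{\,t}(z_e)$.

The standard bound for exponential weights with nonnegative losses, applied in each state, gives
$$\sum_t\langle p^t-\pi_{\omega^t},\hat\ell^t\rangle\le\frac{|\Omega|\ln|Z|}{\eta}+\frac\eta2\sum_t\langle p^t,(\hat\ell^t)^2\rangle .$$

Condition on the past, on $\varphi^t$ and on $\omega^t$. Then $z^t\sim p^t$, so $\mathbb E\,\hat\ell^t(z)\le\ell^t(z)$ for all $z$. Moreover,
$$\mathbb E\langle p^t,\hat\ell^t\rangle=\sum_{e,y}\frac{p_e^t(y)^2\,\ell_e^t(y)}{p_e^t(y)+\eta}\ge\langle p^t,\ell^t\rangle-\eta|E|Q,$$
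and by Cauchy–Schwarz,
$$\mathbb E\langle p^t,(\hat\ell^t)^2\rangle\le|E|\sum_{e,y}\frac{p_e^t(y)^2}{(p_e^t(y)+\eta)^2}\le|E|^2Q .$$
Combining these bounds,
$$\mathbb E\sum_t\langle p^t-\pi_{\omega^t},\ell^t\rangle\le\frac{|\Omega|\ln|Z|}{\eta}+\frac32\eta T|E|^2Q=\frac52|E|\sqrt{|\Omega|QT\ln|Z|}.$$

Multiply by $6k\Lambda$ to convert losses into scores. The state $\omega^t$ is independent of $\varphi^t$, so the expected score of $\pi$ against $\varphi^t$ is at least $\operatorname{Cert}(\pi)\ge V-2\delta$. The realized scores $L^t$ therefore satisfy
$$\mathbb E\sum_tL^t\ge T(V-2\delta)-15k\Lambda|E|\sqrt{|\Omega|QT\ln|Z|}.$$
On the other hand, (2) gives
$$\mathbb E\sum_t(L^t-u_0^t)=\sum_i\sum_{(d,w)}w\ \mathbb E\sum_t\mathbf 1\{s_i^t=(d,w)\}\,g_i^t(d)\le nM\Lambda R .$$
Subtracting, and using $|Z|\le m_0M^n$, proves the payoff bound.

It remains to bound the running time. For fixed $a_0$, the distribution $p^t$ is a product of factors indexed by $E$, and each $e$ lies in a bag of the tree decomposition. Dynamic programming over the bags computes normalizing constants, marginals and samples with $M^k\,\mathrm{poly}(|G|)$ arithmetic operations. Since $\eta\hat\ell_e^{\,t}\le1$, all unnormalized probabilities lie in $[\exp(-T|E|),1]$, so polynomially many bits of precision suffice. ∎

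Corollary 1 follows by choosing $T$ so that each of the last two terms in Theorem 1 is at most $\delta/2$.

### A.6 Proof of Theorem 3

We first turn responses to known policies into a strategy against an unknown principal. The following is a variant of response-based approachability (Bernstein and Shimkin 2015; see also Collina et al. 2026).

**Lemma 4.** *Fix a finite set $Z$ of moves and vectors $r(\omega,z,\varphi)$ with $\|r\|_2^2\le5m$. For each policy $\pi$ on $Z$, fix a distribution $x(\pi)$ over plans. Write $\bar r$ for expectations of $r$. The agents can play so that, against every principal,*
$$\sum_tr(\omega^t,z^t,\varphi^t)=\sum_t\bar r(\pi^t,x(\pi^t))+Y,\qquad\mathbb E\|Y\|_2\le5\sqrt{mT},$$
*for some random policies $\pi^t$. Given routines that sample $x(\pi)$ and evaluate $\bar r(\omega,z,x(\pi))$, their running time is polynomial in $|\Omega|$, $|Z|$, $m$, $T$ and the dimension of $r$.*

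*Proof.* Let $Y^{t-1}$ be the difference of the two sums after $t-1$ rounds. Before round $t$, the agents simulate exponential weights over $Z$, with one copy per state. This produces policies $\pi_1,\dots,\pi_J$, where the reward of move $z$ in state $\omega$ at step $j$ is $\langle Y^{t-1},\bar r(\omega,z,x(\pi_j))\rangle$.

These rewards have absolute value at most $10mT$. So for some $J=\mathrm{poly}(m,T,\log|Z|)$, every policy $\pi$ satisfies
$$\frac1J\sum_j\big\langle Y^{t-1},\ \bar r(\pi,x(\pi_j))-\bar r(\pi_j,x(\pi_j))\big\rangle\le1 .$$

The agents draw $j$ uniformly, set $\pi^t=\pi_j$, and play $\varphi^t\sim x(\pi_j)$. Given the past, the principal follows some policy $\pi$, independently of these draws. The increment $y=Y^t-Y^{t-1}$ thus has $\mathbb E\langle Y^{t-1},y\rangle\le1$ and $\|y\|_2^2\le20m$. Summing gives $\mathbb E\|Y^T\|_2^2\le(20m+2)T\le25mT$. ∎

**Part (a).** Let $r$ have the coordinate $u_0$ and the coordinates $\mathbf 1\{s_i=s\}g_i(d)$ for all $i,s,d$. At most $m$ of the latter are nonzero, so $\|r\|_2^2\le1+4m\le5m$.

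Let $x(\pi)$ be a worst $\varepsilon$-CCE of $\pi$. The first coordinate of $\bar r(\pi,x(\pi))$ is then at most $V^*$, and the others are at most $0$. Lemma 4 gives both claims.

**Part (b).** The principal has one action, and each agent chooses $0$ or $1$. Put
$$h=\Big\lfloor\frac{\ln(1/(3\delta))}{8\varepsilon}\Big\rfloor\ge2,\qquad p=\frac1{2^h-1}.$$
The state is *good* with probability $p$. Action $0$ pays $0$. Action $1$ pays $1$ if the state is good or the other agent plays $1$, and pays $2\varepsilon$ otherwise. The principal receives $(a_1+a_2)/2$.

Suppose both agents play the outcome of one shared fair coin, tossed afresh each round. Any principal then earns $1/2$ in expectation. Switching to $0$ never helps an agent. Switching to $1$ gains $\varepsilon$ on average in the bad state, and at most $1$ in the good state. So the agents are $(\varepsilon,pT)$-rational. For the stated range of $T$ we have $pT\le1$, because
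$$1/p\ge2^{h-1}\ge\tfrac14(3\delta)^{-1/(12\varepsilon)}.$$

It remains to show $V^*>1/2+\delta$. We use a chain of messages in the style of Rubinstein (1989). Draw a level $j\in\{0,\dots,h-1\}$ with probability $2^jp$, where level $0$ is exactly the good state. Send the messages $j$ and $j+1$, the even one to agent 1 and the odd one to agent 2.

Fix an $\varepsilon$-CCE, and let $q_j$ be the probability that the plan answers message $j$ with action $0$. Message $0$ reveals the good state, so $q_0\le\varepsilon$.

Given message $j\ge1$, the other agent holds message $j-1$ with probability at least $1/3$. The plan answers $j$ with $0$ and $j-1$ with $1$ with probability at least $q_j-q_{j-1}$. Put $b=(1-2\varepsilon)/3\ge1/4$. Condition (1) for switching to $1$ gives
$$2\varepsilon q_j+b\,(q_j-q_{j-1})\le\varepsilon,\qquad\text{that is,}\qquad \tfrac12-q_j\ge\frac{b}{b+2\varepsilon}\big(\tfrac12-q_{j-1}\big).$$
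Since $b/(b+2\varepsilon)\ge\exp(-8\varepsilon)$, every $j\le h$ satisfies
$$\tfrac12-q_j\ge\tfrac38\exp(-8\varepsilon h)\ge\tfrac98\delta .$$
Hence $V^*>1/2+\delta$. ∎

### A.7 Proof of Theorem 5 and Theorem 4(a)

Take a 3-CNF formula with $N$ variables and $K$ clauses, each on three distinct variables. In all three parts, the principal's action is a literal $(v,b)$, meaning that variable $v$ has value $b$.

For parts (a) and (b), agent 1 chooses a clause $c$, an assignment $\alpha$ to its variables that satisfies $c$, and a variable $v'$. Agent 2 chooses a clause $c'$. Let
$$I=\mathbf 1\{v\in c\text{ and }\alpha(v)=b\}.$$
We define unnormalized payoffs first and rescale them at the end.

*A common estimate.* Suppose the formula is unsatisfiable. Given any distribution over literals, let $\beta\ge1/N$ be the largest probability of a variable, and let $I_c=\max_\alpha\mathbb E\,I$. Then $I_c\le3\beta$ for every clause.

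Assign each variable its more likely value. This violates some clause $c^*$. Every assignment satisfying $c^*$ differs from it in some variable, and the corresponding literal has probability at most $\beta/2$. Thus
$$I_{c^*}\le3\beta-\frac1{2N}. \tag{6}$$

*The game for (a).* This is a team minmax construction in the style of Borgs et al. (2010). Set
$$u_1=I+1-K\mathbf 1\{c=c'\},\qquad u_2=-u_1,\qquad u_0=u_1-3\cdot\mathbf 1\{v'=v\}.$$

Suppose the formula is satisfiable. Let the principal silently play a uniform true literal of a satisfying assignment. Agent 1 can deviate to a uniform clause with that assignment, earning $3/N$. Also $\Pr[v'=v]=1/N$. So in any CCE with slack $\varepsilon'$, we have $\mathbb E\,u_0\ge-\varepsilon'$.

Suppose it is unsatisfiable, and fix a policy with public messages. After each message, let the agents play optimal strategies of their zero-sum game under the posterior. Let $v'$ be a most likely variable, which does not affect their payoffs. This is an equilibrium, computable by linear programming.

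If $\sigma$ is agent 1's distribution over clauses, (6) gives, conditional on the message,
$$\mathbb E\,u_0=\sum_c\sigma_cI_c+1-K\max_c\sigma_c-3\beta\le-\frac{\sigma_{c^*}}{2N}-\Big(\frac1K-\sigma_{c^*}\Big)^+\le-\frac1{2NK}.$$
Here we used $K\max\sigma-1=\sum_c(\max\sigma-\sigma_c)\ge(1/K-\sigma_{c^*})^+$.

*The game for (b).* Set
$$u_1=I+\mathbf 1\{c=c'\},\qquad u_2=0,\qquad u_0=I-3\cdot\mathbf 1\{v'=v\}.$$

Suppose the formula is satisfiable, and use the same silent policy. Consider the swap that keeps $c$ and $v'$ and replaces $\alpha$ by the satisfying assignment. It shows that any correlated equilibrium with slack $\varepsilon'$ has $\mathbb E\,I\ge3/N-\varepsilon'$. So $\mathbb E\,u_0\ge-\varepsilon'$.

Suppose it is unsatisfiable, and fix any policy with private messages. Let the agents share a uniform clause $c=c'$. Agent 1 chooses the best $\alpha$ for $c$ under its own posterior, and a most likely $v'$. For each $c$ this is a Bayes–Nash equilibrium, since leaving $c$ loses $1$ and gains at most $1$. The mixture is therefore a correlated equilibrium. Applying (6) to each posterior gives $\mathbb E\,u_0\le-1/(2NK)$.

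*Conclusion for both games.* Map all payoffs affinely from $[-(K+2),K+2]$ to $[0,1]$. Put $\gamma=1/(4NK(K+2))$ and $\varepsilon=\delta=\gamma/4$.

If the formula is satisfiable, the benchmark is at least $1/2-\gamma/4$. Otherwise, every permitted policy has an efficiently computable equilibrium response worth at most $1/2-\gamma$. The first game thus proves Theorem 4(a).

The responses above are defined, and are equilibria, for every formula. Use them as $x(\pi)$ in Lemma 4.

- For (a), take $r$ as in Theorem 3(a), with $Z$ restricted to public messages.
- For (b), take the coordinates $u_0$ and $\mathbf 1\{s_i=s,\ a_i=a\}g_i(d)$ for all $i,s,a,d$. Again at most $m$ of the latter are nonzero, and each swap constraint is a sum of at most $m$ coordinates.

We obtain polynomial-time agents that are rational in the required sense, with $\rho=5m^{3/2}$.

Run a supposedly efficient principal against them, with $T$ polynomial and large enough that $5\sqrt{m/T}\le\gamma/4$. Her expected average payoff is at least $1/2-\gamma/2$ if the formula is satisfiable, and at most $1/2-3\gamma/4$ otherwise. Polynomially many independent runs distinguish the cases, so NP ⊆ BPP.

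*Part (c).* There is one agent per variable. Agent $j$ chooses a bit $b_j$ and receives $\mathbf 1\{a_0=(j,b_j)\}$. The principal receives the fraction of clauses that the bits satisfy.

If the formula is satisfiable, let her play a uniform true literal. In any $\varepsilon$-CCE, each agent chooses the wrong bit with probability at most $N\varepsilon$. Hence $V^{\rm sil}\ge1-3N\varepsilon$. If the formula is unsatisfiable, her payoff never exceeds $1-1/K$.

Take $\varepsilon=1/(12NK)$ and $\delta=1/(4K)$. Simulating an efficient principal against agents that run Exp3 on each message then decides satisfiability with bounded error. ∎

### A.8 Proof of Theorem 4(b)

We use the following consequence of Arora et al. (1998) and Raz (1998). For every $\gamma>0$ there is a finite label set for which this problem is NP-hard: given a bipartite graph with a constraint on the two labels of each edge, distinguish the case where some labeling satisfies all edges from the case where every labeling satisfies at most a $\gamma$ fraction.

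The principal chooses an edge $(v_1,v_2)$. Agent $i$ names a vertex on side $i$ and a label. It receives $1$ if the vertex is $v_i$, and $0$ otherwise. The principal receives $1$ if both vertices are correct and the labels violate the edge's constraint, and $0$ otherwise.

Suppose a satisfying labeling exists. Under any policy, let each agent name a most likely vertex given its message, with that vertex's label. This is an equilibrium in which the principal receives $0$. So $V^*=0$.

In the other case, let the principal choose a uniform edge and send $v_i$ to agent $i$. In any $\varepsilon$-CCE, each agent names a wrong vertex with probability at most $\varepsilon$. Every plan assigns a label to each message, and so defines a labeling of the graph. The labels therefore violate the chosen edge with probability at least $1-\gamma$. Hence $V^*\ge1-2\varepsilon-\gamma$. ∎
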